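# The efficient frontier for sparsely correlated, bounded assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ uncorrelated assets and no short sales, the mean-variance efficient frontier has at most $n$ parametric intervals. This paper determines how the worst-case number of intervals grows when the covariance matrix is positive definite and the graph of its nonzero entries is confined to an arbitrary infinite minor-closed class. The number is either $2^{\Theta(n)}$ or $\exp(\Theta((\log n)^j))$ for a positive integer $j$. Every $j$ occurs, and two explicit families of graphs decide which rate applies. In particular, the number is polynomial exactly when the class omits some caterpillar. All of these rates are attained with arbitrarily small correlations. The upper estimates remain valid with two-sided bounds on the holdings, a risk free asset, and a fixed number of common factors and further linear constraints.

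**Key words:** Parametric quadratic programming, mean-variance portfolio selection, efficient frontier, sparse covariance matrix, graph minors.

## 1 Introduction

The portfolio selection problem of Markowitz (1956) without short sales can be written as

$$\min\{-t\mu'x+\tfrac12x'\Sigma x \mid l'x=1,\ x\ge 0\}. \tag{1.1}$$

Here $\mu$ lists the expected returns of $n$ assets, $\Sigma$ is their covariance matrix, $l$ is the vector of ones, and a prime denotes transposition. We take $\Sigma$ to be positive definite. The optimal portfolio $x(t)$ is then a continuous, piecewise affine function of $t\ge0$. Let $\nu$ be the least number of intervals which cover $[0,\infty)$ and on each of which $x(t)$ is affine. Thus $\nu$ is the number of formulas needed to list the efficient portfolios. A parametric method such as that of Markowitz (1956) or Best (1996) must pass through all of them.

Best and Hlouskova (2000) solved (1.1) in closed form for diagonal $\Sigma$. If the expected returns are distinct, the assets leave the portfolio one at a time and $\nu=n$. They pointed out that zero correlation is a severe assumption, and that in general $\nu$ is unknown in advance and can be large. This raises the question of which patterns of correlation keep the frontier small.

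Several special structures have been studied. Elton, Gruber and Padberg (1977) give selection rules for the single-index model with upper bounds, and Xu (2006) takes up partially correlated assets. Bento, Furmaniak and Ray (2018) prove a tight quadratic bound for the path of the weighted fused lasso, whose dual is a tridiagonal problem with bounds. Del Pia and Khajavirad (2026) solve a single box-constrained quadratic program in $O(n^2)$ operations when its graph is a forest.

Without such structure, exponentially long solution paths occur in linear programming (Murty (1980)), support vector machines (Gärtner, Jaggi and Maria (2012)) and the lasso (Mairal and Yu (2012)). Schmelzer and Hastie (2026) describe the correspondence between lasso paths and efficient frontiers. The intermediate rate $n^{\Theta(\log n)}$ is known for parametric shortest paths (Gusfield (1980), Carstensen (1983)).

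This paper answers the question for every infinite class of correlation graphs that is closed under taking minors. For each such class we find the order of the logarithm of the worst-case value of $\nu$. The only possible orders are

$$\log n,\quad (\log n)^2,\quad (\log n)^3,\quad\dots\quad\text{and}\quad n,$$

and all of them occur. Uncorrelated assets are at the first level and forests are at the second. We are not aware of an earlier classification of this kind for a parametric quadratic program.

Section 2 states the classification. Section 3 constructs frontiers with many intervals, and Sections 4 and 5 prove the matching upper estimates. Section 6 extends those estimates to common factors, further constraints and a risk free asset. Section 7 concludes.

## 2 Correlation graphs and the efficient frontier

The *graph* of a symmetric matrix $Q$ has one vertex for each row, and an edge $ik$ whenever $i\ne k$ and $Q_{ik}\ne0$. If $Q$ is positive definite, its *correlations* are the numbers $Q_{ik}/\sqrt{Q_{ii}Q_{kk}}$, $i\neq k$.

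A graph $H$ is a *minor* of $G$ if it arises from $G$ by deleting vertices, deleting edges and contracting edges. Equivalently, $G$ contains a *model* of $H$. This is a family of disjoint connected *branch sets*, one for each vertex of $H$, such that adjacent vertices have adjacent branch sets. For assets, the three operations correspond to dropping an asset, removing a covariance, and replacing two correlated assets by a fixed mixture of them.

**Assumption 2.1.** (a) The class $\mathcal G$ of finite simple graphs is closed under isomorphism and under taking minors. (b) It contains graphs with arbitrarily many vertices.

Let $\nu_{\mathcal G}(n)$ be the largest value of $\nu$ over all instances of (1.1) with at most $n$ assets for which the graph of $\Sigma$ belongs to $\mathcal G$.

Two families of graphs govern this function. The *triangle chain* $\Delta(h)$ consists of a path $y_0y_1\cdots y_h$ and further vertices $u_1,\dots,u_h$, where $u_i$ is adjacent to $y_{i-1}$ and $y_i$.

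The *caterpillar of order $j$*, written $C_j(h)$, has a distinguished set of $h$ vertices called its *spine*. It is defined recursively.

- $C_1(h)$ consists of $h$ isolated vertices, all of them in the spine.
- $\hat C_j(h)$ is $C_j(h)$ together with a new vertex, the *hub*, joined to every vertex of the spine.
- $C_{j+1}(h)$ consists of $h$ disjoint copies of $\hat C_j(h)$ whose hubs are joined in a path. These hubs form its spine.

Thus $C_1(h)$ describes uncorrelated assets, and $C_2(h)$ is an ordinary caterpillar: a path of $h$ vertices with $h$ leaves at each. The graph $C_j(h)$ has $h+h^2+\dots+h^j$ vertices.

Informally, long triangle chains make the frontier exponential. In their absence, each order of caterpillar contributes one factor $\log n$ to the exponent.

**Theorem 2.1.** *Let $\mathcal G$ satisfy Assumption 2.1.*

(a) *If $\Delta(h)\in\mathcal G$ for all $h$, then $\log\nu_{\mathcal G}(n)=\Theta(n)$.*

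(b) *Otherwise there is a largest integer $j\ge1$ such that $C_j(h)\in\mathcal G$ for all $h$, and*
$$\log\nu_{\mathcal G}(n)=\Theta\big((\log n)^j\big).$$

(c) *Every integer $j\ge1$ arises in (b) for some $\mathcal G$.*

The implied constants depend on $\mathcal G$. The proof is completed in Section 5.

**Corollary 2.1.** *Under Assumption 2.1, $\nu_{\mathcal G}(n)$ is bounded by a polynomial if and only if $C_2(h)\notin\mathcal G$ for some $h$. For the class of forests, $\nu_{\mathcal G}(n)=n^{\Theta(\log n)}$.*

*Proof:* The graph $C_2(h)$ is a minor of $\Delta(h^2)$ and of $C_j(h)$ for every $j\ge2$. Omitting some $C_2(h)$ is therefore equivalent to case (b) with $j=1$. The forests include every $C_2(h)$, but neither $\Delta(1)$ nor $C_3(2)$. □

The theorem also shows that rates such as $n^{\log\log n}$ and $2^{\sqrt n}$ occur for no minor-closed class.

## 3 Frontiers with many intervals

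This section proves the lower estimates, in the following form.

**Theorem 3.1.** *Let $\rho>0$. There are instances of (1.1), with all correlations less than $\rho$ in absolute value, such that*

(a) *for any given $h\ge1$, the graph of $\Sigma$ is a subgraph of $\Delta(h)$ and $\nu\ge2^h$;*

(b) *for any given $j\ge1$, $r\ge2$ and $h=9^r$, the graph of $\Sigma$ is a subgraph of $C_j(h)$ and $\nu\ge h^{(r-1)^{j-1}}$.*

We work with an auxiliary program that has no budget constraint:

$$\min\{\tfrac12x'Qx-(q+sp)'x \mid x_i\ge0,\ i\in I\}, \tag{3.1}$$

where $Q$ is positive definite and $s$ is real. Variables outside $I$ are called *free*. The solution is a Lipschitz function of the linear term. As a function $X(s)$ of $s$, it is piecewise affine with finitely many pieces. We call $\psi(s)=p'X(s)$ the *response* of the program.

A *kink* is a point at which the left and right derivatives differ. A function *alternates $K$ times* if there are points $s_0<\dots<s_K$ in $[0,1]$ at which it is alternately below $1/3$ and above $2/3$, starting with either. This property survives small perturbations.

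Three lemmas prepare the proof. The first combines programs that are solved one after another into a single program.

**Lemma 3.1.** *Consider $m$ programs (3.1) with data $Q_i,q_i,p_i$. Let $X^i(s)$ solve the $i$-th program with $q_i$ replaced by $q_i+\sum_{k<i}D_{ik}X^k(s)$, for given matrices $D_{ik}$.*

*For $\eta>0$, form one program in all the variables, with the same sign constraints and linear terms $\eta^i(q_i+sp_i)$. Let its symmetric matrix have diagonal blocks $\eta^iQ_i$ and blocks $-\eta^iD_{ik}$ below the diagonal.*

*This matrix is positive definite for small $\eta$. As $\eta\to0$, the correlations between different blocks tend to zero, and the solution tends to $X(s)=(X^1(s),\dots,X^m(s))$ for each $s$.*

*Proof:* Multiply block row $i$ and block column $i$ by $\eta^{-i/2}$. The diagonal blocks become $Q_i$ and the others become $O(\eta^{1/2})$. This proves the statements about the matrix.

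Let $Y$ be the joint solution, and let $\Phi_i$ map a linear term to the solution of the $i$-th program. Optimality in block $i$ gives

$$Y^i=\Phi_i\Big(q_i+sp_i+\sum_{k<i}D_{ik}Y^k+\sum_{k>i}\eta^{k-i}D_{ki}'Y^k\Big).$$

The maps $\Phi_i$ are Lipschitz and do not depend on $\eta$. Induction on $i$ gives $\|Y-X(s)\|\le c\eta\|Y\|$ for $\eta\le1$, with $c$ independent of $\eta$. Hence $Y\to X(s)$. □

**Lemma 3.2.** *Suppose that a free variable of (3.1) alternates $K$ times.*

(a) *After an arbitrarily small change of $q$, the response has at least $K-1$ kinks.*

(b) *If $p_i=0$ for all $i\in I$, there is an instance of (1.1) with $\nu\ge K$ for which $\Sigma$ has the same graph and the same absolute correlations as $Q$.*

*Proof:* (a) Let there be $n$ variables and put $w=QX-q-sp$. Then $w_i=0$ for free $i$, and $X_iw_i=0$ for $i\in I$. Call $i\in I$ degenerate at $s$ if $X_i=w_i=0$.

If two indices are degenerate at the same $s$, then $q=QX-w-sp$ is a combination of $p$ and at most $n-2$ vectors chosen from the columns of $Q$ and the unit vectors. So $q$ lies in one of finitely many proper subspaces. Perturb $q$ to avoid them while keeping the alternation. The path $X$ then has at least $K-1$ kinks, with at most one degenerate index at each.

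Let $S$ and $\tilde S$ be the sets of free or positive variables on the two sides of a kink. They can differ only in the degenerate index, so we may assume $S\subseteq\tilde S$. The corresponding derivatives $\xi\ne\tilde\xi$ of $X$ vanish outside $S$ and $\tilde S$ respectively. They satisfy $(Q\xi)_S=p_S$ and $(Q\tilde\xi)_{\tilde S}=p_{\tilde S}$. Consequently

$$p'\tilde\xi-p'\xi=(\tilde\xi-\xi)'Q(\tilde\xi-\xi)>0,$$

and the kink of $X$ is a kink of $\psi$.

(b) Change the signs of free variables to make $p\ge0$. Then perturb $p$ so that all its entries are positive. The chosen variable still makes $K$ alternate rises and falls on $[0,1]$.

Give each free variable a lower bound strictly below its range on $[0,1]$. This does not change the solution there. Translate these bounds to zero and multiply variable $i$ by $p_i$. The program becomes

$$\min\{\tfrac12z'\Sigma z-(\mu+sl)'z\mid z\ge0\}$$

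for some $\mu$, where $\Sigma$ is a diagonal rescaling of $Q$. Its solution $z(s)$ is nonzero on $[0,1]$.

Adding the optimality inequalities at two values of $s$ shows that $l'z(s)$ is nondecreasing. Hence $t(s)=1/l'z(s)$ is positive and monotone. Multiplying the Karush-Kuhn-Tucker (KKT) conditions by $t(s)$ shows that $t(s)z(s)$ solves (1.1) at $t=t(s)$. Thus $z(s)=x(t(s))/t(s)$.

On an interval where $x(t)$ is affine, each coordinate of $x(t)/t$ is monotone. The $K$ alternate rises and falls therefore require at least $K$ intervals. □

The third lemma is the main construction. It iterates an oscillating function, as in the depth arguments of Telgarsky (2016). A path can carry only one number, so each intermediate value is added to that number, used, and subtracted again. This device is in the spirit of Ben-Or and Cleve (1992).

Fix $\rho>0$. Call a program *admissible on $C_j(h)$* if the graph of $Q$ is a spanning subgraph of $C_j(h)$, the vector $p$ vanishes off the spine, and all correlations are less than $\rho$ in absolute value.

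**Lemma 3.3.** *Suppose that the response of some admissible program on $C_j(h)$ has at least $K\ge1$ kinks, and let $h=9^r$. Then there is an admissible program on $C_{j+1}(h)$ whose spine variables are free and whose last spine variable alternates $K^r$ times.*

*Proof:* Let $Q,q,p,I$ be the data of the given program and $\psi$ its response.

*Step 1: an oscillating function.* For small $\delta>0$, the second difference $\psi(y-\delta)-2\psi(y)+\psi(y+\delta)$ is nonzero at each kink $y$ of $\psi$ and vanishes at $y\pm\delta$. It has a common sign at no fewer than $K/2$ kinks. Multiply it by a constant and make an increasing affine change of variable. This gives a function

$$g(y)=\sum_{i=1}^3\alpha_i\psi(\beta y+\gamma_i),\qquad\beta>0, \tag{3.2}$$

which takes the values $0$ and $1$ alternately at $K+1$ points of $[0,1]$.

Put $g_0(s)=s$ and $g_{k+1}=g\circ g_k$. Each passage of $g_k$ between $0$ and $1$ produces $K$ passages of $g_{k+1}$. Hence $g_r$ takes the values $0$ and $1$ alternately at $K^r+1$ points of $[0,1]$.

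*Step 2: stages.* A *stage* with input $y$ is the following program in a free scalar $\xi$ and a vector $x$:

$$\min\Big\{\tfrac12\xi^2-(ay+bs)\xi+\varepsilon\big[\tfrac12x'Qx-(q+(\lambda\xi+\gamma)p)'x\big]\ \Big|\ x_i\ge0,\ i\in I\Big\}.$$

The constants $a,b,\gamma,\lambda$ are arbitrary. The number $\varepsilon>0$ must be so small that the matrix of the stage is positive definite and has absolute correlations below $\rho$. For fixed $\lambda$, all sufficiently small $\varepsilon$ qualify. Indeed, definiteness means $\varepsilon\lambda^2p'Q^{-1}p<1$, and the new correlations are $-\sqrt\varepsilon\,\lambda p_i/\sqrt{Q_{ii}}$.

The graph of a stage is contained in $\hat C_j(h)$, with $\xi$ at the hub. Its *output* is the optimal $\xi$, which satisfies

$$\xi=ay+bs+\varepsilon\lambda\,\psi(\lambda\xi+\gamma). \tag{3.3}$$

Connect $m$ stages in series, each output being the next input. The final output is a continuous function of $(y,s)$. Let $\mathcal F_m$ be the closure of the set of these functions under uniform convergence on compact sets.

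If $F\in\mathcal F_m$ and $\tilde F\in\mathcal F_{\tilde m}$, then $\tilde F(F(y,s),s)$ belongs to $\mathcal F_{m+\tilde m}$. Taking $\lambda=0$ shows that $ay+bs\in\mathcal F_1$. In particular, $\mathcal F_m\subseteq\mathcal F_{m+1}$.

*Step 3: iteration.* We claim that for every $k\ge0$,

$$ay+c\,g_k(s)\in\mathcal F_{9^k}\qquad\text{for all real }a,c. \tag{3.4}$$

The case $k=0$ has just been noted. Assume (3.4) for $k$. Given $a$, $\gamma$ and $\alpha\ne0$, let $\kappa$ be the sign of $\alpha$. For small $\tau>0$, define

$$\begin{aligned}
y_1&=\tau ay+\kappa g_k(s),\\
y_2&=y_1+\tau\alpha\,\psi(\kappa\beta y_2+\gamma),\\
y_3&=(y_2-\kappa g_k(s))/\tau.
\end{aligned}$$

The first and third maps belong to $\mathcal F_{9^k}$. The second is a single stage (3.3), with $\lambda=\kappa\beta$ and $\varepsilon=\tau|\alpha|/\beta$. Substitution gives

$$y_3=ay+\alpha\,\psi(\kappa\beta y_2+\gamma).$$

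Since $\psi$ is Lipschitz, $y_2\to\kappa g_k(s)$ uniformly on compact sets as $\tau\to0$. Therefore

$$ay+\alpha\,\psi(\beta g_k(s)+\gamma)\in\mathcal F_{2\cdot9^k+1}.$$

This also holds for $\alpha=0$. Compose three such maps, the last two with $a=1$. By (3.2), we obtain $ay+c\,g_{k+1}(s)$. Since $3(2\cdot9^k+1)\le9^{k+1}$, this proves (3.4).

*Step 4: assembly.* By (3.4), some series of $h=9^r$ stages with initial input $0$ has output within $1/4$ of $g_r$ on $[0,1]$. This output alternates $K^r$ times. Apply Lemma 3.1 with small $\eta$. Different stages are coupled only through consecutive hubs, and $s$ enters only at the hubs. The resulting program is thus admissible on $C_{j+1}(h)$. □

*Proof of Theorem 3.1:* (a) Put

$$y_0=s,\qquad u_i=\max\{y_{i-1}-\tfrac12,\,0\},\qquad y_i=2y_{i-1}-4u_i,\qquad i=1,\dots,h.$$

Each equation gives the solution of a scalar program (3.1), with $y_i$ free and $u_i\ge0$. The function $y_h$ is the $h$-th iterate of the tent map, so it alternates $2^h$ times. Now apply Lemmas 3.1 and 3.2(b).

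(b) Write $K_j=h^{(r-1)^{j-1}}$. For $j=1$, uncorrelated assets with distinct expected returns give $\nu=h$, by Theorem 2.1 of Best and Hlouskova (2000).

The program with solution $X_i(s)=\max\{s-i,0\}$, $i=1,\dots,h$, is admissible on $C_1(h)$, and its response has $K_1$ kinks. Suppose that some admissible program on $C_j(h)$ has a response with at least $K_j$ kinks. Lemma 3.3 gives an admissible program on $C_{j+1}(h)$ with a variable that alternates $K_j^r\ge K_{j+1}+1$ times. Lemma 3.2(b) yields the required instance for $j+1$, and Lemma 3.2(a) continues the induction. □

*Remark 3.1.* In the order $y_0,u_1,y_1,u_2,\dots$, the matrices in Theorem 3.1(a) are pentadiagonal. Tridiagonal covariance matrices, by contrast, give polynomially many intervals by Corollary 2.1.

## 4 Bounded assets and trees of bridges

For the upper estimates we analyze the problem

$$\min\{\tfrac12x'Qx-q'x\mid e\le x\le f\}, \tag{4.1}$$

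where $Q$ is positive definite and $-\infty\le e_i<f_i\le\infty$. In this section and the next, $n\ge2$ is an upper bound on the number of variables.

The *state* of $x$ records, for each $i$, whether $x_i=e_i$, $e_i<x_i<f_i$ or $x_i=f_i$. Once a state is specified, the equations $(Qx)_i=q_i$ at the interior coordinates determine $x$ as an affine function of $q$. This $x$ is optimal and has the specified state exactly when $q$ satisfies a system of at most $2n$ strict or weak linear inequalities. There are at most two for each interior coordinate, and one multiplier sign for each other coordinate. We call this the *system of the state*.

Let $G$ be a graph, $R\subseteq V(G)$ and $d\ge1$. Let $q=q^0+P\theta$ with $\theta\in\mathbb R^d$, where the rows of $P$ outside $R$ are zero. Define $N_d(G,R)$ as the largest number of states that the optimal solution of (4.1) can take as $\theta$ varies. The maximum is over all such data for which the graph of $Q$ is a spanning subgraph of $G$. This number is at most $3^n$ and is nondecreasing in $d$ and $R$. For the graph with no vertices it equals $1$.

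Two standard facts will be used repeatedly. First, any block of coordinates of an optimal solution is optimal when the other coordinates are held fixed. Second, $m$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom mi\le(2m+1)^d$ sign vectors.

**Lemma 4.1.** *The following hold.*

(a) *If $\Gamma$ is the set of neighbors of $v$, then $N_d(G,R)\le3N_{d+1}(G-v,(R\cup\Gamma)\setminus\{v\})$.*

(b) *If $G$ is a disjoint union of graphs $G_i$ and $N_d(G_i,R\cap V(G_i))\le M$ for all $i$, then $N_d(G,R)\le(4nM+1)^d$.*

(c) *If $G$ is a path, then $N_d(G,R)\le(32n^3+1)^d$.*

(d) *If $G$ is the graph of $\Sigma$ in (1.1), then $\nu\le N_2(G,V(G))$.*

*Proof:* (a) Treat $x_v$ as one more parameter.

(b) The systems of all states that occur on the graphs $G_i$ involve at most $2nM$ affine functions of $\theta$. Their signs determine the state on $G$.

(c) In the system of any state, the inequalities for coordinate $i$ depend only on the state of $i$ and on the position and state of the nearest noninterior coordinate on each side, if there is one. All systems together therefore involve at most $4n(2n)^2$ affine functions. Their signs determine the state.

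(d) The portfolio $x(t)$ solves (4.1) with $Q=\Sigma$ and $q=t\mu-ul$, where $u$ is the budget multiplier. So it takes at most $N_2(G,V(G))$ states. If two values of $t$ give the same state, convex combinations of their KKT solutions show that $x(t)$ is affine between them. □

A *bridge* is an edge that lies on no cycle. A *tree of bridges* is a subtree, possibly a single vertex, all of whose edges are bridges of the graph.

The *bridge-depth* $\operatorname{bd}(G)$ of Bougeret, Jansen and Sau (2022) is $0$ for the graph with no vertices. For a disconnected graph it is the maximum over the components. For a connected graph it satisfies

$$\operatorname{bd}(G)=1+\min\{\operatorname{bd}(G-V(T))\mid T\text{ is a tree of bridges of }G\}.$$

This recursion is part of their Proposition 3.2, which also shows that bridge-depth does not increase on taking minors. The result of this section is that each unit of bridge-depth costs at most one factor $\log n$ in the exponent.

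**Theorem 4.1.** *For fixed $b$ and $d$, if $\operatorname{bd}(G)\le b$, then $\log N_d(G,R)=O((\log n)^{b+1})$.*

We first prove two lemmas, which are needed again in Section 5. Let $G$ be connected and let $T$ be a tree of bridges. We identify subtrees of $T$ with their vertex sets and use the following notation.

- Deleting the edges of $T$ leaves one component $B_v$ for each $v\in T$.
- $H_v=B_v-v$, and $\Gamma_v$ is the set of neighbors of $v$ in $H_v$.
- $R_v=\Gamma_v\cup(R\cap V(H_v))$.
- For a subtree $U$ of $T$, the graph $G_U$ is induced by the vertices of all $B_v$ with $v\in U$.

Define the constants

$$L=\max_{v\in T}N_1(H_v,\Gamma_v),\qquad M=\max_{v\in T}N_{d+1}(H_v,R_v). \tag{4.2}$$

Note that $L\le M$.

**Lemma 4.2.** *If $R\subseteq T$ and $|R|\le k$, then $N_d(G,R)\le(3nL)^{2k}$ for every $d$.*

*Proof:* The case $k=0$ is trivial, so let $k\ge1$. Changing the signs of all variables in suitable sets $B_v$ only relabels the states. We may therefore assume that $Q_{vw}\le0$ for every edge $vw$ of $T$.

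Let $x,\tilde x$ be the optimal solutions for two values of $\theta$, and put $\delta=x-\tilde x$. A *sign domain* is a component of the subgraph of $T$ on which $\delta>0$, or of the subgraph on which $\delta<0$. We first show that every sign domain $W$ meets $R$.

Suppose that it does not. The two linear terms then agree on $J=V(G_W)$, and the optimality conditions give $\delta_i(Q\delta)_i\le0$ for all $i\in J$. On the other hand,

$$\sum_{i\in J}\delta_i(Q\delta)_i=\delta_J'Q_{JJ}\delta_J+\sum_{v\in W,\ w\in T\setminus W}Q_{vw}\delta_v\delta_w>0,$$

because $\delta_v\delta_w\le0$ on every edge of $T$ that leaves $W$. This is a contradiction. Hence there are at most $k$ sign domains.

Since $R\subseteq T$, the solution on $H_v$ depends only on $x_v$. The state on $B_v$ is thus a function of $x_v$ with at most $3L$ values, each taken on an interval. It is determined by at most $3L-1$ fixed tests of the form $x_v>\tau$ or $x_v\ge\tau$. Altogether, $m<3nL$ tests determine the state on $G$.

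Suppose that some $2k$ of these tests show all $2^{2k}$ outcomes as $\theta$ varies. Two tests at the same vertex are nested, so the $2k$ tests are at distinct vertices. Pair these vertices so that the total length of the $k$ connecting paths in $T$ is least. The paths are edge-disjoint, since two paths with a common edge could be re-paired with smaller total length.

Choose $x$ passing the first test and failing the second in every pair, and choose $\tilde x$ with the opposite outcomes. The two ends of each path then lie in different sign domains of $x-\tilde x$. Enlarge the sign domains to a partition of $T$ into at most $k$ subtrees. At most $k-1$ edges join different parts, yet each of the $k$ edge-disjoint paths uses one of them. This is impossible.

Thus no $2k$ tests show all outcomes. By the lemma of Sauer (1972), the $m$ tests then have at most $\sum_{i<2k}\binom mi\le(m+1)^{2k}$ joint outcomes. □

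The next proof uses a balanced decomposition of $T$ like the top trees of Alstrup et al. (2005). It counts outcomes one round at a time, an idea that goes back to Megiddo (1983).

**Lemma 4.3.** *For fixed $d$ and arbitrary $R$,*
$$\log N_d(G,R)=O\big(\log M+\log n\cdot\log(nL)\big).$$

*Proof:* A *port* of a subtree $U$ is a vertex of $U$ incident with an edge of $T$ that is not in $U$. We build a hierarchy of subtrees, called *clusters*, each with at most two ports. Its root is $T$.

A cluster with $m\ge2$ edges can be split at a centroid into two edge-disjoint subtrees with at most $2m/3$ edges each. Each has at most three ports. If one has three, split it again, at the vertex common to the three paths between them, into at most three subtrees with at most two ports each. This gives the cluster at most six children. The children of a single edge are its two vertices. The hierarchy has $O(n)$ clusters and height $O(\log n)$.

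For a cluster $U$, restrict (4.1) to $G_U$, using the principal submatrix of $Q$ and the corresponding entries of $q^0+P\theta$. Add arbitrary real numbers to the linear term at the ports. Let $S_U(\theta)$ be the set of all optimal states so obtained. These sets have four properties.

(i) By Lemma 4.2, $|S_U(\theta)|\le(3nL)^4$.

(ii) If $W$ is a child of $U$, every member of $S_U(\theta)$ restricts to a member of $S_W(\theta)$. Indeed, $G_W$ is attached to the rest of $G$ only at the ports of $W$, and each port of $U$ that lies in $W$ is a port of $W$.

(iii) If $U$ is a single vertex $v$, all the sets $S_U(\theta)$ lie in one list of at most $3M$ states. This follows by treating $(\theta,x_v)$ as the parameter for $H_v$.

(iv) Whether a given state belongs to $S_U(\theta)$ is decided by the signs of at most $(2n)^4$ affine functions of $\theta$. To see this, remove the at most two port variables from the system of the state by Fourier-Motzkin elimination.

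We now count the possible values of the whole family $(S_U(\theta))_U$, working upward from the single vertices. By (iii) and (iv), the sets at height zero are determined by the signs of at most $3nM(2n)^4$ fixed affine functions. So they have $(nM)^{O(d)}$ joint values.

Suppose that all sets below some height have been specified. By (i) and (ii), each cluster at that height has a list of at most $(3nL)^{24}$ candidate states, and this list depends only on the specified sets. By (iv), the sets at that height are determined by the signs of $(nL)^{O(1)}$ affine functions, which also depend only on the specified sets. There are therefore $(nL)^{O(d)}$ continuations.

Multiplying over the $O(\log n)$ heights gives $(nM)^{O(d)}(nL)^{O(d\log n)}$ families. The root has no ports, so $S_T(\theta)$ consists of the optimal state alone. □

*Proof of Theorem 4.1:* Use induction on $b$, for all $d$ together. The case $b=0$ is trivial. By Lemma 4.1(b), we may assume that $G$ is connected. Choose $T$ with $\operatorname{bd}(G-V(T))\le b-1$. Each $H_v$ is a union of components of $G-V(T)$, so $\log L\le\log M=O((\log n)^b)$. Lemma 4.3 completes the induction. □

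## 5 Bounded assets with an excluded caterpillar

Bridge-depth alone does not give the correct exponent. Paths, for example, have the same bridge-depth as all other trees, but they have only polynomially many states. We now show that the factor $\log n$ in Lemma 4.3 is needed only when it is accounted for by a caterpillar of higher order.

Let $G^R$ denote $G$ together with one new vertex joined to every vertex of $R$.

**Theorem 5.1.** *Fix $b\ge0$ and $d,h,j\ge1$. If $\operatorname{bd}(G)\le b$ and $\hat C_{j+1}(h)$ is not a minor of $G^R$, then*
$$\log N_d(G,R)=O\big((\log n)^j\big).$$

The proof needs three elementary properties of caterpillars.

**Lemma 5.1.** *Let $j\ge2$.*

(a) *If a connected graph has $\hat C_j(2h)$ as a minor and $v$ is any of its vertices, then it has a model of $\hat C_j(h)$ with $v$ in the branch set of the hub.*

(b) *If identifying two vertices of a graph produces a graph with a $\hat C_j(2h)$ minor, then the original graph has a $\hat C_j(h)$ minor.*

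(c) *If $G^R$ has a $\hat C_j(2h)$ minor, then $G$ has a $C_j(h)$ minor.*

*Proof:* The graph $\hat C_j(2h)$ consists of a hub and a row of $2h$ copies of $\hat C_{j-1}(2h)$. Each copy is connected and contains $\hat C_{j-1}(h)$ with the same hub. If one copy is discarded, $h$ consecutive copies remain.

(a) Enlarge the branch sets until they cover the graph. If $v$ lies in one of the copies, merge that copy into the hub. Keep $h$ consecutive copies from those that remain.

(b) If the identified vertex is not in the branch set of the hub, discard the copy containing it, if there is one. Otherwise, undoing the identification splits that branch set into at most two connected sets. One of them is adjacent to at least $h$ branch sets of the spine. Keep $h$ of the corresponding copies and contract the spine between them.

(c) Discard the hub, and also the copy containing the new vertex of $G^R$, if there is one. □

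*Proof of Theorem 5.1:* Use induction on $b$, for all $d,h,j$ together. The case $b=0$ is trivial. By Lemma 4.1(b), we may assume that $G$ is connected. Choose a tree of bridges $T$ with $\operatorname{bd}(H_v)\le b-1$ for all $v\in T$.

*Step 1: the attached graphs.* The graph $H_v^{R_v}$ is a subgraph of the graph obtained from $G^R$ by identifying the new vertex with $v$. By Lemma 5.1(b), it has no $\hat C_{j+1}(2h)$ minor. The induction hypothesis gives

$$\log N_{\bar d}(H_v,R_v)=O\big((\log n)^j\big)\qquad\text{for every fixed }\bar d, \tag{5.1}$$

uniformly in $v\in T$.

*Step 2: chains are short.* Define *large* subtrees $U$ of $T$ as follows.

- If $j=1$, then $U$ is large when $G_U$ is not a path.
- If $j\ge2$, then $U$ is large when some $B_v$ with $v\in U$ has a $\hat C_j(2h)$ minor.

Call $U$ a *bead* if it is large and $G_U$ meets $R$. Any subtree containing a bead is a bead. A *chain* is a sequence of disjoint beads in which consecutive beads are joined by an edge of $T$. Its length is the number of its beads.

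We claim that every chain has length less than $h(h+1)$. Suppose that there is a chain of this length. Let $\Pi$ be a path in $T$ from its first bead to its last. This path passes through all the beads in order and stays within their union. Divide the chain into $h$ groups of $h+1$ consecutive beads.

For each group, form a branch set from the part of $\Pi$ in the group together with $G_U$, where $U$ is the last bead of the group. These $h$ sets are disjoint and connected, and consecutive ones are adjacent. Each is adjacent to the new vertex of $G^R$. It remains to make each of them the hub of a separate model of $\hat C_j(h)$.

If $j=1$, consider any of the first $h$ beads $U$ of the group. The graph $G_U$ is connected and is not a path, whereas $\Pi\cap U$ is an induced path in it. Hence some vertex of $G_U$ outside $\Pi$ is adjacent to $\Pi\cap U$. These $h$ vertices are the required leaves.

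If $j\ge2$, let $U$ be the first bead of the group. By Lemma 5.1(a), some $B_v$ with $v\in U$ contains a model of $\hat C_j(h)$ whose hub contains $v$. Add $U$ and that hub to the branch set of the group.

In both cases $G^R$ has a $\hat C_{j+1}(h)$ minor. This contradiction proves the claim.

*Step 3: one vertex meets all longest chains.* For a subtree $W$ of $T$, let $\operatorname{len}(W)$ be the greatest length of a chain in $W$. Suppose that $m=\operatorname{len}(W)\ge1$.

Any two chains of length $m$ in $W$ share a vertex. If they did not, we could join them by a shortest path in $W$ and add its interior to the bead at one end. Each chain has a segment of at least $(m+1)/2$ beads that ends at the bead met by the path. The two segments would form a chain longer than $m$.

The unions of the longest chains are thus pairwise intersecting subtrees of a tree, and so they have a common vertex $v$. Every component $\tilde W$ of $W-v$ has $\operatorname{len}(\tilde W)<m$.

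*Step 4: counting.* We prove the following statement by induction on $m$. For all fixed $m,k,\bar d$, if $\operatorname{len}(W)\le m$ and $Z\subseteq W$ has at most $k$ elements, then

$$\log N_{\bar d}\big(G_W,\ (R\cap V(G_W))\cup Z\big)=O\big((\log n)^j\big). \tag{5.2}$$

Suppose first that $\operatorname{len}(W)=0$, so that $W$ is not a bead. Let $L$ and $M$ be the constants (4.2) for $G_W$, $W$ and $\bar d$. By (5.1), both have logarithm $O((\log n)^j)$. There are three cases.

- If $G_W$ does not meet $R$, then Lemma 4.2 gives (5.2).
- If $W$ is not large and $j=1$, then $G_W$ is a path, and Lemma 4.1(c) gives (5.2).
- If $W$ is not large and $j\ge2$, then no graph $B_v=H_v^{\Gamma_v}$ with $v\in W$ has a $\hat C_j(2h)$ minor. The induction hypothesis on $b$, applied with $j-1$ and $2h$, gives the better estimate $\log L=O((\log n)^{j-1})$. Lemma 4.3 now gives (5.2).

Suppose next that $\operatorname{len}(W)\ge1$, and delete the vertex $v$ of Step 3. The graph $G_W-v$ is the disjoint union of $H_v$ and the graphs $G_{\tilde W}$, where $\tilde W$ runs over the components of $W-v$. The vertex $v$ has exactly one neighbor in each $G_{\tilde W}$, and that neighbor lies in $\tilde W$.

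Apply (5.1) to $H_v$, and apply (5.2) with $m-1$, $k+1$ and $\bar d+1$ to each $G_{\tilde W}$. Lemma 4.1(a) and (b) then give (5.2) for $W$.

Finally, take $W=T$ and $Z=\emptyset$. By Step 2 we may take $m=h(h+1)$, and the theorem follows. □

To finish the classification we use one more result of Bougeret, Jansen and Sau (2022, Section 4). A *necklace* of length $m$ in $G$ is a sequence of $m+1$ disjoint connected vertex sets with at least two edges between consecutive sets. They prove that $\operatorname{bd}(G)$ is bounded by a function of the greatest length of a necklace in $G$.

*Proof of Theorem 2.1:* (a) Theorem 3.1(a) and Lemma 4.1(d) give $2^{\lfloor(n-1)/2\rfloor}\le\nu_{\mathcal G}(n)\le3^n$.

(b) We first note that a necklace $S_1,\dots,S_{2h}$ yields a $\Delta(h)$ minor. Two edges between $S_{2i-1}$ and $S_{2i}$ have distinct ends in at least one of these sets. Split that set into two connected parts, each containing one of the ends. This gives a model of a triangle. Contracting one edge between $S_{2i}$ and $S_{2i+1}$ for each $i<h$ joins these triangles into $\Delta(h)$.

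Since $\mathcal G$ omits some $\Delta(h)$, its necklaces have bounded length. Its members therefore have bridge-depth at most some $b$.

By Assumption 2.1, $\mathcal G$ contains every $C_1(h)$. Suppose that it contains every $C_j(h)$. For large $n$, apply Theorem 3.1(b) with the largest $r$ satisfying $2\cdot9^{rj}\le n$. This gives

$$\log\nu_{\mathcal G}(n)=\Omega\big((\log n)^j\big). \tag{5.3}$$

Theorem 4.1 and Lemma 4.1(d) then force $j\le b+1$. So there is a largest such $j$.

For this $j$, choose $h$ with $C_{j+1}(h)\notin\mathcal G$. If $G\in\mathcal G$, Lemma 5.1(c) shows that $G^{V(G)}$ has no $\hat C_{j+1}(2h)$ minor. Theorem 5.1 gives

$$\log N_d(G,V(G))=O\big((\log n)^j\big)\qquad\text{for every fixed }d, \tag{5.4}$$

uniformly over the graphs $G\in\mathcal G$ with at most $n$ vertices. Together with Lemma 4.1(d) and (5.3), this proves (b).

(c) For $j=1$, take the graphs without edges. For $j\ge2$, take the minor-closed class of graphs of bridge-depth at most $j-1$.

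The tree $C_2(h)$ has bridge-depth one. The spine of $C_{i+1}(h)$ is a tree of bridges whose deletion leaves disjoint copies of $C_i(h)$. Hence $\operatorname{bd}(C_j(h))\le j-1$. Now (5.3), Theorem 4.1 and Lemma 4.1(d) give $\log\nu_{\mathcal G}(n)=\Theta((\log n)^j)$. □

## 6 Common factors, further constraints and a risk free asset

In applications it is usually the residual covariance that is taken to be sparse, after a few common factors have been removed; see Fan, Liao and Mincheva (2013). We therefore consider

$$\min\{-t\mu'x+\tfrac12x'(Q+FF')x\mid Ax\le a,\ e\le x\le f\}, \tag{6.1}$$

where $F$ has $k$ columns, $A$ has $m$ rows, and the bounds are as in (4.1).

**Assumption 6.1.** (a) $Q$ is positive definite and its graph belongs to $\mathcal G$. (b) The constraints of (6.1) are feasible.

The budget constraint takes two rows of $A$. A risk free asset with return $\mu_0$ and holding $x_0\ge e_0$ is also covered. Eliminating $x_0=1-l'x$ replaces $\mu$ by $\mu-\mu_0l$ and replaces the budget constraint by the row $l'x\le1-e_0$.

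**Theorem 6.1.** *Let $\mathcal G$ satisfy Assumption 2.1, and fix $k\ge0$ and $m\ge2$. The largest number of parametric intervals of (6.1), over all instances with at most $n$ risky assets that satisfy Assumption 6.1, has the growth given for $\nu_{\mathcal G}(n)$ in Theorem 2.1.*

*Proof:* Problem (1.1) is a special case, which gives the lower estimate.

Let $G$ be the graph of $Q$, and let $\lambda(t)$ be a multiplier vector for $Ax\le a$. By the KKT conditions, $x(t)$ solves (4.1) with

$$q=t\mu-F(F'x(t))-A'\lambda(t).$$

These vectors lie in a fixed subspace of dimension at most $k+m+1$. There are at most $2^m$ sets of active rows of $A$. So at most $2^mN_{k+m+1}(G,V(G))$ active sets occur for (6.1).

As in Lemma 4.1(d), each active set occurs on an interval on which $x(t)$ is affine. Now use the bound $3^n$ in case (a) of Theorem 2.1, and (5.4) in case (b). □

## 7 Conclusion

We studied the long-only efficient frontier for positive definite covariance matrices whose graphs lie in an infinite minor-closed class. If the class contains all triangle chains, the worst-case number of parametric intervals is exponential. Otherwise it is $\exp(\Theta((\log n)^j))$, where $j$ is the highest order for which the class contains all caterpillars. The uncorrelated assets of Best and Hlouskova (2000) are the caterpillars of order one. Two-sided bounds, a risk free asset, and a fixed number of factors and linear constraints do not raise the level. Requiring the correlations to be small does not lower it.

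These are worst-case statements. The examples of Section 3 use data of widely different magnitudes, and they say nothing about typical markets. The constants in the exponents, including the degree of the polynomial when $j=1$, remain undetermined.
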